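# A Tight Bound for the Knapsack Problem with Real Coefficients in Computation Trees with Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of the Boolean Knapsack problem $a^Tx=1$, $x\in\{0,1\}^n$, with real coefficients, for computation trees that perform $+,-,*,/$, comparisons and rounding at unit cost and compute with integers for free. The complexity is $\Theta(n^2/\log n)$, both for deterministic and for bounded-error randomized trees. Thus rounding breaks Ben-Or's $\Omega(n^2)$ bound, but only by a logarithmic factor. The same tight bound holds for computing any positive number that does not exceed the least gap $\delta(a)$ between distinct subset sums, the parameter of Brimkov and Dantchev's pseudopolynomial algorithm.

We also study the dependence on the least coefficient $a_{\min}$ in this model. For $a_{\min}\ge 1/k$ and $3\le k\le n$, we prove the deterministic lower bound $\Omega(nk\log(2n/k)/\log n)$ and match it when $k\ge\sqrt n$. For $k\le \sqrt n$ we give a randomized algorithm of expected cost $O(kn)$.

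## 1 Introduction

The real number model of Blum, Shub and Smale [6] charges one unit for an arithmetic operation or a comparison. A standard test case for lower bounds in this model is the following problem.

($\mathrm{KP}_{\mathbf R}$) For an input $a\in\mathbf R^n_+$, determine whether $a^Tx=1$ has a solution $x\in\{0,1\}^n$.

Ben-Or [4] proved an $\Omega(n^2)$ lower bound for it, which was later extended to randomized trees [11, 12]. Brimkov and Dantchev [7] showed that $\Omega(n\log n)$ operations are needed even when $a_{\min}\ge1/3$, and asked whether a running time of the form $n^{2-c}f(1/a_{\min})$ is possible. They also gave approximation algorithms and an exact $O(n/\delta(a))$ algorithm, where
$$\delta(a)=\min\{|a^Tz| : z\in\{-1,0,1\}^n,\ a^Tz\ne0\}.$$

Those algorithms round real numbers or assign them to cells, and the lower bounds do not cover these operations. The difference can be large. With rounding, the closest pair problem is solved faster than its algebraic lower bound allows [9, 20], and all of PSPACE takes polynomial time [5] (see also [16]). Ben-Amram and Galil [3] extended topological lower bounds to machines that have division or rounding, but not both. With both operations, there are undecidability results [2] and slowly growing bounds in the length of integer inputs [17]. We know of no earlier superlinear bound for $\mathrm{KP}_{\mathbf R}$ in this setting.

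In this note we show that, with rounding, $\mathrm{KP}_{\mathbf R}$ has tree complexity $\Theta(n^2/\log n)$, with or without randomization. The integer problem has linear cost in the same model. Our bound is therefore also the cost of replacing a real instance by an integer one with the same answer. For comparison, Fischer, Polak and Schmidt [8] observe that the Frank–Tardos reduction [10] must output $\Omega(n^2)$ bits, which gives no such bound when large integers have unit cost. On the algorithmic side, Kane, Lovett and Moran [14] solve the problem without rounding by $O(n^2\log n)$ linear tests, each of which may involve all coefficients. Our $O(n^2/\log n)$ bound counts every operation on reals.

We also give deterministic bounds in terms of $a_{\min}\ge1/k$, which are tight for $\sqrt n\le k\le n$. For constant $k$, we show that rounding and randomization together reduce the $n\log n$ of [7] to $O(n)$.

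## 2 Model of Computation

A *rounding tree* with input $\xi\in\mathbf R^m$ has answers at its leaves and three kinds of inner nodes. An *operand* is an input coordinate, a real constant, or the result of an earlier arithmetic node.

- An *arithmetic node* applies one of $+,-,*,/$ to two operands and has one child.
- A *test node* has three children and branches on the sign of an operand.
- A *rounding node* has one child for each integer and branches on $\lfloor u\rfloor$ for an operand $u$.

No admissible input may cause a division by zero. The *cost* is the maximal number of inner nodes visited.

A *randomized* tree also has chance nodes, each of which selects one of countably many children according to a fixed distribution. It must be correct with probability at least $2/3$ on every admissible input. Its cost is the maximum over inputs and random choices. By repetition and truncation, our lower bound for this cost also holds for expected cost.

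Everything below a rounding node, including the constants, may depend arbitrarily on the integer obtained. Hence bitwise operations, hashing, indirect addressing and all other computations on integers are free. Our lower bounds apply to Blum–Shub–Smale machines and real RAMs with any of these instructions. The integer problem $a^Tx=b$ has cost at most $n+1$, since it suffices to round the inputs.

Logarithms are to base 2, a *flat* is an affine subspace, and $e_j$ is the $j$th unit vector.

## 3 Lower Bounds

A rounding node has infinitely many outcomes, so counting connected components does not help. Instead we place the input extremely close to each member of an increasing chain of flats. This forces the tree to compute a polynomial vanishing on each of them. The Hessians of these polynomials, evaluated at one common point, reveal much information about the first flat, and a short computation cannot hold that much information. Chains of flats and lowest-order terms were used for trees without rounding in [11, 12]. The use of Hessian rank in lower bounds goes back at least to [1].

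### 3.1 Three Lemmas

Fix a tree of cost $t$, possibly randomized, for which all points of an open set $D\subseteq\mathbf R^m$ are admissible. Represent every operand as a formal fraction $p/q$ of polynomials, using the usual rules without cancellation. Then $q(\xi)\neq0$ whenever the operand is evaluated on an input $\xi\in D$.

If $p/q$ is the operand of a test or rounding node, we say that the nonzero polynomials among $p-jq$, $j\in\mathbf Z$, *belong* to that node. Let $\mathcal P$ be the set of all polynomials belonging to nodes. Call a point of a flat $F$ *generic* if every member of $\mathcal P$ that vanishes at the point vanishes on all of $F$. Since $\mathcal P$ is countable, generic points are dense in $F$.

Fix the random choices, if any. A node on the path of $\xi$ is *critical* for $\xi$ if a polynomial belonging to it vanishes at $\xi$. Let $N(\xi)$ be the first critical node, or the leaf reached if there is none. At every test or rounding node before $N(\xi)$, the operand either is identically an integer or has a noninteger value at $\xi$. Continuity gives the following property.

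(S) *For all $\xi'$ sufficiently close to $\xi$, the node $N(\xi')$ equals $N(\xi)$ or is a descendant of it. The neighbourhood depends only on $\xi$ and the node $N(\xi)$.*

The first lemma is a form of a classical fact about gradient maps [13].

**Lemma 1** *Let $g$ be a nonzero real polynomial and let $H=\nabla^2\log|g|$. For every $w$ outside a proper algebraic subset of $\mathbf R^m$, the polynomial $g$ is a nonzero constant on $w+\ker H(w)$.*

**Proof.** Take $w$ such that $g(w)\ne0$ and $H(w)$ has maximal rank. The map $\varphi=\nabla\log|g|$ has constant rank near $w$. By the rank theorem, it maps a suitable neighbourhood of $w$ onto a manifold whose tangent space at $\varphi(w')$ is $\operatorname{im}H(w')$. Moreover, its fibre through $w$ in this neighbourhood is a connected manifold with tangent spaces $\ker H(w')$.

Along this fibre $\operatorname{im}H(w')$ is constant. Since $H$ is symmetric, $\ker H(w')$ is constant too, so the fibre is an open subset of $w+\ker H(w)$. The gradient of $\log|g|$ is constant there. Hence for each $v\in\ker H(w)$ there is a $c$ with $g(w+sv)=g(w)e^{cs}$ for all small $s$. The left side is a polynomial in $s$. Thus $c=0$, and the identity holds for all $s$. □

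**Lemma 2** *Let $F$ be a flat with direction space $L$. There are $b\in F$ and $w\in\mathbf R^m$ such that, for every $f\in\mathcal P$, the limit*
$$H_f=\lim_{\tau\to0^+}\tau^2\,(\nabla^2\log|f|)(b+\tau w)$$
*exists and has the following properties.*

(i) *The rows of $H_f$ are orthogonal to $L$.*

(ii) *If $f$ vanishes on $F+L'$ for a linear space $L'\supseteq L$, then the row space of $H_f$ contains a nonzero vector orthogonal to $L'$.*

**Proof.** Choose affine coordinates $(y,z)$ in which $F=\{y=0\}$. Write $f=\sum_{j\ge\mu}f_j(y;z)$, where $f_j$ is homogeneous of degree $j$ in $y$ and $f_\mu\ne0$. By countability we can choose $b=(0,z^0)$ so that $f_\mu(\,\cdot\,;z^0)\ne0$ for all $f\in\mathcal P$ at once.

As $\tau\to0$, the polynomial $v\mapsto\tau^{-\mu}f(b+\tau v)$ converges coefficientwise to a nonzero polynomial $g$, namely $f_\mu(\,\cdot\,;z^0)$ applied to the $y$-part of $v$. In particular, $g$ is invariant under translations by $L$. Choose $w$ satisfying Lemma 1 for all these polynomials $g$. Then $H_f=(\nabla^2\log|g|)(w)$, and (i) follows from the invariance.

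In case (ii), $g$ vanishes on $L'$ and has no zero on $w+\ker H_f$. Therefore $w\notin L'+\ker H_f$. Any nonzero vector orthogonal to this proper subspace has the required properties. □

For each flat we fix one such pair $b,w$.

Let $U$ be an integer $m\times d$ matrix with $d\le m$ and entries in $[-m,m]$, and let $I\subseteq\{1,\dots,m\}$. We say that the tree *exposes $U$ on $I$* if there exist:

- a flat $F$ whose direction space contains the columns of $U$;
- at most $m$ polynomials belonging to nodes of a single computation path;
- an $|I|\times m$ matrix $R$, formed from rows of the matrices $H_f$ of these polynomials with respect to $F$, whose columns indexed by $I$ form an invertible matrix $R_I$.

Write $\bar I$ for the complement of $I$, and $U_I$, $U_{\bar I}$ for the corresponding sets of rows of $U$.

**Lemma 3** *For fixed $d$, $I$ and $U_{\bar I}$, the tree exposes at most $(t+m)^{O(t+m)}$ matrices $U$ on $I$.*

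**Proof.** Suppose that $U$ is exposed. Lemma 2(i) gives $RU=0$, so
$$U_I=-R_I^{-1}R_{\bar I}\,U_{\bar I}. \tag{1}$$
The right side is continuous in $R$ and unchanged when rows of $R$ are rescaled. Replace each row of $R$ by the corresponding row of
$$f\,\nabla^2f-\nabla f\,\nabla f^T=f^2\,\nabla^2\log|f|,$$
evaluated at the common point $\zeta=b+\tau w$. Call the new matrix $\tilde R$. For small $\tau$, the matrix $\tilde R_I$ is invertible, and (1) holds with $\tilde R$ in place of $R$ up to an error less than $1/2$ in each entry.

By carrying numerators and denominators along the path, we compute all the chosen polynomials with one straight-line program over $+,-,*$. It has $T=O(t+m)$ gates, counting inputs and constants as gates, so $T\ge m$. Its *skeleton* consists of the gate types, the wiring, and the gate and row index used for each row of $\tilde R$. The values of the constants are not part of the skeleton. There are $T^{O(T)}$ skeletons.

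Fix a skeleton, and let $u_1,\dots,u_T$ be the values of the gates at $\zeta$. By induction with the sum and product rules, the first and second partial derivatives of gate $j$ at $\zeta$ are polynomials in $u_1,\dots,u_T$ of degrees at most $j$ and $2j$. These polynomials depend only on the skeleton. By Cramer's rule, the entries of $-\tilde R_I^{-1}\tilde R_{\bar I}U_{\bar I}$ are therefore quotients $\Delta_{ij}(u)/\Delta(u)$ of fixed polynomials of degree $O(T^2)$.

Consequently $U_I$ is determined by the signs at $u$ of the polynomials
$$\Delta\cdot\bigl(2\Delta_{ij}-(2l+1)\Delta\bigr),\qquad -m\le l<m .$$
There are at most $2T^3$ of them, and none vanishes at $u$. Warren's theorem [22] states that $s\ge T$ real polynomials of degree at most $K$ in $T$ variables have at most $(4eKs/T)^T$ sign patterns without zeros. So each skeleton accounts for $T^{O(T)}$ matrices. □

### 3.2 Dependence on the Least Coefficient

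**Theorem 1** *Let $3\le k\le n$. Every deterministic rounding tree that solves $\mathrm{KP}_{\mathbf R}$ on the inputs with $a_{\min}\ge1/k$ has cost $\Omega(nk\log(2n/k)/\log n)$.*

**Proof.** Let $t$ be the cost. On the input $(2,\dots,2)$ the tree must read every coordinate, since changing any of them to $1$ changes the answer. Thus $t\ge n/2$. We may assume $n\ge4$ and $t\le n^2$.

Put $D=\{a:a_{\min}>1/k\}$, $r=\lfloor n/2\rfloor$, $d=n-r$ and $\kappa=\min\{k-2,\lfloor n/4\rfloor\}$. Let $C$ be any $r\times d$ zero-one matrix with $\kappa$ ones in every row. The flat
$$F_0=\{a:(\mathrm{Id}_r\ \ C)\,a=\mathbf 1\}$$
contains the point of $D$ with all coordinates $1/(\kappa+1)$. Its direction space $L_0$ is spanned by the columns of $U=\binom{-C}{\mathrm{Id}_d}$. We take all matrices $H_f$ with respect to $F_0$.

We choose indices $j_1,\dots,j_r\in\{1,\dots,r\}$ successively. At step $i$, where $0\le i<r$, let
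$$L_i=L_0+\operatorname{span}(e_{j_1},\dots,e_{j_i}),\qquad F_i=F_0+L_i .$$
Take a generic point $\xi^i$ of $F_i$ in $D$. If $i>0$, take it close enough to $\xi^{i-1}$ for (S) to apply.

At least one of the $r$ equations of $F_0$ still holds on $F_i$, so $\xi^i$ is a yes-instance. No-instances are dense in $D$, so by (S) the node $N(\xi^i)$ is not a leaf. Hence some polynomial $f_i$ belonging to it vanishes at $\xi^i$, and therefore on $F_i$. Lemma 2 gives a nonzero vector $\ell_i\perp L_i$ in the row space of $H_{f_i}$. Since $L_0$ and $e_1,\dots,e_r$ span $\mathbf R^n$, we can choose $j_{i+1}\le r$ with $\ell_i^Te_{j_{i+1}}\ne0$.

All later vectors $\ell_{i'}$ are orthogonal to $e_{j_{i+1}}$, so $\ell_0,\dots,\ell_{r-1}$ are linearly independent. The rows of the matrices $H_{f_i}$ thus span $L_0^\perp$, which is the row space of $(\mathrm{Id}_r\ \ C)$. By (S), all nodes $N(\xi^i)$ lie on one computation path. Hence $U$ is exposed on $\{1,\dots,r\}$.

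This holds for every $C$, so Lemma 3 yields
$$\binom d\kappa^{r}\le(t+n)^{O(t+n)} .$$
We have $\kappa\ge k/8$ and $d/\kappa\ge\max\{2,n/(2k)\}\ge(2n/k)^{1/3}$. The logarithm of the left side is therefore $\Omega(nk\log(2n/k))$, while that of the right side is $O(t\log n)$. □

### 3.3 Randomized Trees

The preceding proof chooses $j_{i+1}$ after seeing $\ell_i$, which is not possible against a randomized tree. We shall choose the indices at random instead. For this to work, every $\ell_i$ must have linearly many nonzero coordinates, and a solution must survive linearly many steps. A standard construction from the theory of expander codes (cf. [21]) lets us meet both requirements.

**Lemma 4** *There is a constant $\alpha>0$ such that, for all large $m$, some matrix $E$ with $m$ rows has the following properties.*

(i) *Every nonzero $\ell\in\mathbf R^m$ with $\ell^TE=0$ has more than $\alpha m$ nonzero coordinates.*

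(ii) *The vector $x^TE$ takes at most $2^{m/4}$ values for $x\in\{0,1\}^m$.*

**Proof.** Let $E$ have $c=\lceil m/100\rceil$ columns, and let each row be the sum of four independent, uniformly random unit vectors. Then $x^TE$ is a nonnegative integer vector with sum at most $4m$. For large $m$ there are $\binom{4m+c}{c}\le(401e)^c\le2^{m/4}$ such vectors, which gives (ii).

Put $\alpha=10^{-7}$. If a set of $s\le\alpha m$ rows hits no column exactly once, then it hits at most $2s$ columns. The probability that such a set of size $s$ exists is at most
$$\binom ms\binom c{2s}\Bigl(\frac{2s}c\Bigr)^{4s}\le\Bigl(\frac{4e^3ms}{c^2}\Bigr)^s\le3^{-s}.$$
These bounds sum to less than $1$. So for some $E$, every nonempty set of at most $\alpha m$ rows hits some column exactly once. Applying this to the support of $\ell$ gives (i). □

**Theorem 2** *Every randomized rounding tree that solves $\mathrm{KP}_{\mathbf R}$ with error probability at most $1/3$ has cost $\Omega(n^2/\log n)$.*

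**Proof.** *The instances.* Let $m=\lfloor(n+1)/4\rfloor$ be large. Fix $\beta,\gamma>0$ with $m(\beta+\gamma)=1$ and $\beta/\gamma$ irrational. To $\xi\in\mathbf R^m$ we assign the instance consisting of

- the numbers $\gamma+\xi_i$, $1\le i\le m$, and $m-1$ copies of $\gamma$;
- the numbers $\beta-2\xi_i$, $1\le i\le m$, and $m$ copies of $\beta$;
- $n-4m+1$ copies of $2$.

Let $D$ be an open ball around $0$ on which all these numbers are positive.

If $z^T\xi=0$ for a nonzero $z\in\{-1,0,1\}^m$, then the instance is solvable. Indeed, take $\gamma+\xi_i$ when $z_i\ne0$, take $\beta-2\xi_i$ when $z_i=-1$, and add copies of $\gamma$ and $\beta$ until each of the first two groups contributes $m$ items.

On the other hand, no subset sums to $1$ identically in $\xi$. By irrationality, such a subset would have exactly $m$ items from the first group. It would thus contain some $\gamma+\xi_i$, and the coefficient of $\xi_i$ in its sum would be odd. So no-instances are dense in $D$.

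Preceding the given tree by the $O(m)$ operations that form the instance, we obtain a tree with input $\xi\in D$. Let $t$ be its cost. It suffices to prove $t=\Omega(m^2/\log m)$.

*A random chain.* Put $d=\lfloor m/(8\log m)\rfloor$ and $\rho=\lfloor m/4\rfloor$. Choose a matrix $U\in\{0,\dots,m-1\}^{m\times d}$ and indices $j_1,\dots,j_\rho\in\{1,\dots,m\}$ uniformly and independently. Let $L_0$ be spanned by the columns of $U$ and of the matrix $E$ from Lemma 4, and let $L_i=L_0+\operatorname{span}(e_{j_1},\dots,e_{j_i})$.

On $\{0,1\}^m$, the map
$$x\mapsto(x^TU,\ x^TE,\ x_{j_1},\dots,x_{j_\rho})$$
takes at most $m^{2d}\,2^{m/4}\,2^\rho<2^m$ values. The difference of two vectors with the same image is a nonzero $z\in\{-1,0,1\}^m$ orthogonal to $L_\rho$. Thus every point of $L_\rho\cap D$ is a yes-instance.

For a fixed $\xi$, the random node $N(\xi)$ has countably many possible values. By (S), there is therefore a neighbourhood $O(\xi)\subseteq D$ such that, with probability at least $1-1/(100m)$, the node $N(\xi')$ equals or descends from $N(\xi)$ for all $\xi'\in O(\xi)$.

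Choose a generic point $\xi^0$ of $L_0$ in $D$. For $1\le i\le\rho$, choose a generic point $\xi^i$ of $L_i$ in $O(\xi^{i-1})$. Finally, choose a no-instance $\xi^{\rho+1}\in O(\xi^\rho)$. None of these points depends on the random choices of the tree, and for $i\le\rho$ we let $\xi^i$ depend only on $U,j_1,\dots,j_i$.

Run the tree on all these points with the same random choices. With probability at least $1/3-1/100$, the following event $\mathcal A$ occurs: the answers on $\xi^\rho$ and $\xi^{\rho+1}$ are both correct, and each $N(\xi^{i+1})$ equals or descends from $N(\xi^i)$. In this event none of $N(\xi^0),\dots,N(\xi^\rho)$ is a leaf, since otherwise $\xi^\rho$ and $\xi^{\rho+1}$ would receive the same answer.

*Many independent rows.* Take all matrices $H_f$ with respect to $L_0$. Let $0\le i<\rho$. If $N(\xi^i)$ is not a leaf, some polynomial $f_i$ belonging to it vanishes on $L_i$. Lemma 2 then gives a nonzero $\ell_i\perp L_i$ in the row space of $H_{f_i}$. We select $\ell_i$ as a function of $U,j_1,\dots,j_i$ and the random choices of the tree.

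Call $i$ *good* if $N(\xi^i)$ is a leaf or $\ell_i^Te_{j_{i+1}}\ne0$. Since $\ell_i^TE=0$, Lemma 4 shows that $i$ is good with probability at least $\alpha$, conditionally on $U,j_1,\dots,j_i$ and the random choices of the tree. So the number of good indices stochastically dominates a binomial variable with parameters $\rho$ and $\alpha$. It is at least $r=\lceil\alpha\rho/2\rceil$ with probability $1-o(1)$.

With probability at least $1/4$, this happens together with $\mathcal A$. The vectors $\ell_i$ with good $i$ are then linearly independent, as in Theorem 1, and the polynomials $f_i$ belong to nodes of one path. Choosing $r$ independent rows of the matrices $H_{f_i}$, we see that $U$ is exposed on some set $I$ of size $r$.

Hence at least a quarter of the $m^{md}$ matrices $U$ are exposed on such a set. Summing the bound of Lemma 3 over $I$ and $U_{\bar I}$, we get
$$\tfrac14\,m^{md}\le 2^m\,m^{(m-r)d}\,(t+m)^{O(t+m)} .$$
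Since $rd\log m=\Omega(m^2)$, it follows that $(t+m)\log(t+m)=\Omega(m^2)$. Therefore $t=\Omega(m^2/\log m)$. □

## 4 Algorithms for $\mathrm{KP}_{\mathbf R}$

Let $X\subset\mathbf Q^m$ be a known finite set. To *resolve $X$ at $\xi$* means to find all $h\in X$ with $h^T\xi=0$, together with a positive rational lower bound on $|h^T\xi|$ for all other $h\in X$.

We use two simple operations. First, for a computed real $u>0$, the number $1/(\lfloor1/u\rfloor+1)$ is a positive rational below $u$, obtained at constant cost.

Second, we can *filter $X$ at* a rational $\eta>0$ at cost $O(m)$. Let $B$ bound the $1$-norms of the vectors in $X$, take an integer $M>(2B+1)/\eta$, and compute $c_i=\lfloor M\xi_i\rfloor$ for all $i$. Keep those $h$ for which $|h^Tc|\le B+1$, and discard the others. Since $|Mh^T\xi-h^Tc|\le B$, a kept vector satisfies $|h^T\xi|<\eta$ and a discarded one satisfies $|h^T\xi|>1/M$.

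### 4.1 Deterministic Algorithm

The next lemma removes one dimension at a time, following the idea of [10, 19].

**Lemma 5** *Any finite set $G\subset\mathbf Q^s$ can be resolved at $z\in\mathbf R^s$ at cost $O(s^2)$.*

**Proof.** If $z=0$, there is nothing to do. Otherwise find $j$ and a rational $\mu$ with $0<\mu\le|z_j|$. Choose an integer $\Lambda\ge1$ such that, whenever a subset of $G$ spans $\mathbf Q^s$, the vector $e_j$ is a combination of its members whose coefficient vector has $1$-norm at most $\Lambda$.

Filter $G$ at $\mu/\Lambda$. The kept vectors do not span $\mathbf Q^s$, since otherwise $|z_j|<\mu$. So they are orthogonal to a rational vector $w$ with some coordinate $w_l=1$. Replacing $z$ by $z-z_lw$ preserves their scalar products with $z$ and makes coordinate $l$ zero. Delete this coordinate and repeat with the kept vectors. There are at most $s$ rounds, each of cost $O(s)$. □

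Applied directly, Lemma 5 gives cost $O(n^2)$. To do better, we apply it to only about $\sqrt n$ numbers at a time.

**Lemma 6** *Let $X\subset\mathbf Q^m$ be finite, and suppose that each $h^T\xi$ with $h\in X$ can be evaluated at cost at most $\sigma$. Then $X$ can be resolved at $\xi$ at cost $O(m\sigma+m^{3/2})$.*

**Proof.** We maintain the set $X$ of vectors not yet discarded and a subspace $Z\subseteq\mathbf Q^m$ orthogonal to $\xi$, initially $\{0\}$. Put $V=\operatorname{span}X+Z$ and $\nu=\dim V-\dim Z$. If $\nu=0$, all remaining scalar products vanish and we are done. Otherwise we perform the following round.

Let $s=\min\{\nu,\lceil\sqrt m\,\rceil\}$. Choose $h_1,\dots,h_s\in X$ independent modulo $Z$, and evaluate $z_j=h_j^T\xi$. For $g\in\mathbf Q^s$ write $h(g)=\sum_jg_jh_j$. For every $Y\subseteq X$, choose a basis $G_Y$ of
$$\{g:h(g)\in\operatorname{span}Y+Z\}.$$
Choose an integer $\Lambda\ge1$ such that, for all $Y$ and all $g\in G_Y$, the vector $h(g)$ is congruent modulo $Z$ to a combination of members of $Y$ whose coefficient vector has $1$-norm at most $\Lambda$.

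Resolve $G=\bigcup_YG_Y$ at $z$ by Lemma 5, and let $\mu$ be the resulting lower bound. Let $Z'$ be spanned by $Z$ and the vectors $h(g)$ with $g\in G$ and $g^Tz=0$. Filter $X$ at $\mu/\Lambda$, and let $X'$ be the kept set. The next round starts from $X'$ and $Z'$.

Every $g\in G_{X'}$ satisfies $|g^Tz|=|h(g)^T\xi|<\mu$, and hence $g^Tz=0$. With $V'=\operatorname{span}X'+Z$ and $W=\operatorname{span}(h_1,\dots,h_s)+Z$, this means that $V'\cap W\subseteq Z'$. The new value of $\nu$ is therefore
$$\dim V'-\dim(V'\cap Z')\le\dim V'-\dim(V'\cap W)=\dim(V'+W)-\dim W\le\nu-s .$$
So there are at most $\sqrt m+1$ rounds and at most $m$ evaluations in total. Apart from evaluations, a round costs $O(m+s^2)=O(m)$. □

It remains to evaluate subset sums cheaply. We use a variant of Lupanov's tabulation method [15].

**Lemma 7** *Let $1\le k\le n$. After $O(n^{3/2})$ preliminary additions, any subset sum of $a_1,\dots,a_n$ with at most $k$ terms can be evaluated at cost $O(k\log(2n/k)/\log n)$.*

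**Proof.** Give a positive integer $g$ the weight $2\log(2g)$. Call a finite sequence of positive integers *light* if its total weight is at most $\frac12\log n$. Since $\sum_g1/(4g^2)<1/2$, the sum of $2^{-\text{weight}}$ over all finite sequences is less than $2$. Hence there are at most $2\sqrt n$ light sequences.

For every $i$ and every light sequence $(g_1,\dots,g_l)$ that keeps the indices in range, tabulate
$$a_i+a_{i+g_1}+\dots+a_{i+g_1+\dots+g_l}.$$
Each new entry takes one addition.

Now consider a set of $p\le k$ indices. By concavity, the gaps between consecutive indices have total weight at most $2p\log(2n/p)=O(k\log(2n/k))$. Split the indices greedily into maximal runs whose gap sequences are light. Each run except the last, together with the gap following it, has weight greater than $\frac12\log n$. So there are $O(k\log(2n/k)/\log n)$ runs, and the sum over each run is in the table. □

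**Theorem 3** *There is a deterministic rounding tree for $\mathrm{KP}_{\mathbf R}$ of cost $O(n^2/\log n)$. For the inputs with $a_{\min}\ge1/k$, where $1\le k\le n$, there is one of cost*
$$O\Bigl(\frac{nk\log(2n/k)}{\log n}+n^{3/2}\Bigr).$$
*In particular, Theorem 1 is tight for $k\ge\sqrt n$.*

**Proof.** If $a_{\min}\ge1/k$, a solution has at most $k$ ones. For unrestricted inputs take $k=n$. Using Lemmas 6 and 7, resolve the set
$$X=\Bigl\{(x,-1):x\in\{0,1\}^n,\ \sum_ix_i\le k\Bigr\} \tag{2}$$
at $\xi=(a,1)$, and accept if some scalar product vanishes. For $k\ge\sqrt n$, the first term of the bound is $\Omega(n^{3/2})$. □

**Corollary 1** *For deterministic and for bounded-error randomized rounding trees, each of the following tasks has complexity $\Theta(n^2/\log n)$:*

(a) *solving $\mathrm{KP}_{\mathbf R}$;*

(b) *computing, for a given $a\in\mathbf R^n_+$, some number $\eta$ with $0<\eta\le\delta(a)$.*

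**Proof.** Part (a) follows from Theorems 2 and 3.

For the upper bound in (b), resolve $\{-1,0,1\}^n$ at $a$, evaluating each form as a difference of two subset sums. For the lower bound, apply a tree for (b) to $(a,1)$, and reject if its output is not positive. Otherwise filter the set (2), with $k=n$, at a positive rational below the output. When the output is correct, exactly the solutions are kept. This solves $\mathrm{KP}_{\mathbf R}$ at additional cost $O(n)$. □

### 4.2 Randomized Algorithm

When the coefficients are large, sampling in the style of Rabin's closest pair algorithm [20] removes the term $n^{3/2}$.

**Theorem 4** *For $1\le k\le\sqrt n$, the inputs of $\mathrm{KP}_{\mathbf R}$ with $a_{\min}\ge1/k$ can be decided without error by a randomized rounding tree of expected cost $O(kn)$.*

**Proof.** Start with the set $X$ in (2) and $\xi=(a,1)$. While $X$ is nonempty, draw $s=\lceil\sqrt n\,\rceil$ members independently and uniformly, and evaluate their scalar products with $\xi$. Accept if one of them is zero. Otherwise filter $X$ at a positive rational below the least absolute value found. Reject when $X$ becomes empty. Solutions are never discarded, so the answer is correct.

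A round costs $O(sk+n)=O(n)$. Among $s+1$ independent samples, the last is strictly the smallest with probability at most $1/(s+1)$. Hence a round keeps an expected fraction at most $1/(s+1)$ of $X$. The probability that the algorithm continues after $j$ rounds is thus at most $(n+1)^k(s+1)^{-j}$, and the expected number of rounds is $O(k)$. □

## 5 Concluding Remarks

We have shown that rounding, even with free integer computation and randomization, lowers the quadratic bound for $\mathrm{KP}_{\mathbf R}$ by exactly a logarithmic factor. By Corollary 1, the whole cost is already incurred in finding any positive lower bound on $\delta(a)$.

The trees of Theorem 3 can be realized by a single finite program for a real RAM with rounding, indirect addressing and the unit-cost integer instruction $x\mapsto2^x$. Between two operations on reals, the algorithm only enumerates finite sets and does rational linear algebra. If its discrete state is stored as one natural number, then the next state and the next instruction are Kalmár elementary functions of that number and the last outcome. By Mazzanti's theorem [18], every such function is a fixed composition of addition, truncated subtraction, multiplication, integer division and $2^x$. Each tree node therefore takes $O(1)$ machine steps, and $\mathrm{KP}_{\mathbf R}$ has complexity $\Theta(n^2/\log n)$ on this machine as well.

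On the same machine, Theorem 3 gives time $O(n^{3/2}+n/a_{\min})$. This answers the question of [7] affirmatively for that machine, but it does not settle the question for the original Blum–Shub–Smale machine.

Our deterministic bounds do not match when $k=o(\sqrt n)$. In particular, for every constant $k$, do deterministic rounding trees of cost $O(n)$ exist, as randomized ones do by Theorem 4?
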